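# Doubling of the fractal dimension for time-averaged wave packets in critical power-law banded random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** After disorder averaging, the wave packet of a critical long-range Hamiltonian resembles a classical random walk on a fractal of dimension $d_2$. We ask what set the packet occupies in a single sample. We treat one-dimensional critical power-law banded random matrices, orthogonal or unitary, at any fixed band width. The packet is filtered to a fixed energy window and averaged over time. We prove that its density at a typical position equals, up to logarithms, the largest suitably normalized overlap of the local spectral measures at the initial and final sites. Its dimension therefore lies between $\min(1,2\underline d)$ and $\min(1,2\overline d)$, where $\underline d$ and $\overline d$ are the lower and upper information dimensions of the eigenfunctions. If these tend to a common value $d_1$ in narrow windows, the dimension tends to $\min(1,2d_1)$. The eigenfunction exponents themselves are not computed.

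## I. Introduction

Multifractal eigenfunctions are the best known feature of Anderson criticality [1]. They can be studied along a whole critical line in the ensemble of critical power-law banded random matrices [2]. These are $N\times N$ Hermitian matrices with independent centered Gaussian entries, real ($\beta=1$) or circular complex off the diagonal ($\beta=2$), with

$$
\langle H_{xx}^2\rangle=\frac1\beta,\qquad
\langle |H_{xy}|^2\rangle=\frac{1}{2[1+(x-y)^2/b^2]}\quad(x\ne y).\tag{1}
$$

Here $\langle\dots\rangle$ is the ensemble average and $b>0$ is arbitrary but fixed. We take $N$ to be a power of two.

Kravtsov, Yevtushenko, Snajberk and Cuevas [3] studied the averaged density correlation function of this ensemble. They found the same two power laws as in the hierarchical random walk of Wegner and Grossmann [4], with the correlation dimension $d_2$ in place of the Hausdorff dimension $d_h$ of the classical fractal. The classical walker is actually confined to a set of dimension $d_h$. This suggests a question that the ensemble average cannot answer: *on which fractal does the quantum particle live?*

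Fix a half-open energy interval $\mathcal E$ with $0<|\mathcal E|\le1$, and let $\chi_J$ be the indicator function of $J$. In a given sample, the occupation probability of the site $y$ for a packet started at $x$ is

$$
p(x,y)=\frac1t\int_0^t\Big|\big[e^{-i\tau H}\chi_{\mathcal E}(H)\big]_{yx}\Big|^2d\tau .\tag{2}
$$

We write $r=1+|x-y|$ and $T=\min(t,N)$. The *weight* of a sample-dependent set $S$ of pairs is $N^{-1}\langle\sum_{(x,y)\in S}p(x,y)\rangle$. The total weight is bounded away from zero (Section II). A property holds for *typical pairs* if the weight of the pairs violating it tends to zero as $T\to\infty$.

Let $\mu_x(J)=[\chi_J(H)]_{xx}$ be the local spectral measure. Let $\mathcal D_j$ be the partition of $\mathcal E$ into $2^j$ equal intervals, called *cells*. Define

$$
M(x,y)=\frac1r\,\max\big\{2^j\mu_x(J)\mu_y(J):\ J\in\mathcal D_j,\ 1\le 2^j\le r\big\}.\tag{3}
$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $\beta=1,2$ and all fixed $b$ and $\mathcal E$, typical pairs satisfy $r\le T(\ln T)^{C_0}$ and*

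$$
(\ln T)^{-C_0}M(x,y)\le p(x,y)\le(\ln T)^{C_0}M(x,y).\tag{4}
$$

*The exceptional weight is $O(1/\ln T)$.*

To turn Eq. (4) into a dimension, let $(E_\alpha,u_\alpha)$ be the eigenpairs of the $L\times L$ matrix of Eq. (1), and put

$$
\mathcal I_q(L)=\frac1L\Big\langle\sum_{E_\alpha\in\mathcal E}\sum_x|u_\alpha(x)|^{2q}\Big\rangle,
\qquad d_q(L)=\frac{\ln\mathcal I_q(L)}{(1-q)\ln L}.
$$

We do not assume that $d_q(L)$ converges. Instead we set $d_2=\liminf_L d_2(L)$ and

$$
\underline d=\sup_{q>1}\ \liminf_{L\to\infty}d_q(L),\qquad
\overline d=\inf_{0<q<1}\ \limsup_{L\to\infty}d_q(L).\tag{5}
$$

Hölder's inequality gives $0\le d_2\le\underline d\le\overline d\le1$.

**Theorem 2.** *In the setting of Theorem 1, for every $0<\epsilon\le1/2$, typical pairs satisfy*

$$
(\ln T)^{-C_0}\,r^{-\min(1,\,2\overline d+2\epsilon)}\le p(x,y)\le(\ln T)^{C_0}\,r^{-\min(1,\,2\underline d-2\epsilon)}.\tag{6}
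$$

*If $\underline d>0$, they also satisfy $r\ge T^\kappa$ for every fixed $\kappa<\underline d/\overline d$.*

**Corollary.** *Let $\epsilon>0$. There are sample-dependent sets $S_x$ of at most $T^{\min(1,2\overline d)+\epsilon}$ sites such that $y\in S_x$ for typical pairs. If $\underline d>0$, then for any sample-dependent sets $S_x$ of at most $T^{(\underline d/\overline d)\min(1,2\underline d)-\epsilon}$ sites, $y\notin S_x$ for typical pairs.*

In the standard multifractal picture, $\underline d$ and $\overline d$ tend to one number, the information dimension $d_1$, as $\mathcal E$ shrinks to a given energy. Under this assumption the limiting dimension of the packet is

$$
D=\min(1,\,2d_1).\tag{7}
$$

The intuition is as follows. By time $t$ the packet has split into $t^{d_1}$ energy components, each living on $t^{d_1}$ sites. If these sets are placed generically, their union has $\min(t,t^{2d_1})$ sites. The main task is to prove that they are.

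The closest earlier results are of three kinds.

- Guarneri's bound [5] holds for any Hamiltonian. It says that a time-averaged packet occupies at least about $t^{\tilde d}$ sites, where $\tilde d$ is the dimension of the spectral measure. Here that means $t^{d_1}$. Equation (7) doubles this exponent, up to saturation, and comes with a matching upper bound.
- References [6,7] relate spectral dimensions, eigenfunction dimensions and the *radius* of the packet. Our Lemma 7 and our lower bound on $r$ are rigorous versions of those ideas for Eq. (1).
- García-Mata, Martin, Giraud and Georgeot [8] measured the multifractality of individual packets in the Ruijsenaars–Schneider model and found that it differs from that of the eigenvectors.

To our knowledge, Eqs. (4) and (7) are new. The recent rigorous theory of power-law band matrices [9] requires, at this decay exponent, a band width growing as a power of $N$.

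The paper is organized as follows. Section II contains the spectral averaging estimates. Section III compares a diagonal block with a larger matrix, and Section IV resolves the packet in energy. Section V proves the decorrelation estimate on which the result rests. Theorems 1 and 2 are proved in Sections VI and VII. Section VIII returns to the classical analogy, and Section IX concludes.

Below, $C$ and $c$ are positive constants that may depend on $b$ and $\mathcal E$, and in Section VII on $\epsilon$. We assume that $T$ is large.

## II. Spectral averaging at one and at two energies

Let $A$ be an $L\times L$ Hermitian matrix with independent Gaussian entries and diagonal variances at least $1/4$. In this section $\mu_x$ denotes its local spectral measures and $\mathcal N(J)$ the number of its eigenvalues in $J$. We use two published estimates.

The Wegner estimate [10] states that for every Borel set $J$,

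$$
\langle\mu_x(J)\rangle\le C|J|.\tag{8}
$$

The Minami estimate [11], extended to complex matrices in Ref. [12], states that every $2\times2$ principal minor of $\operatorname{Im}(A-z)^{-1}$ has mean at most $C$, uniformly in $\operatorname{Im}z>0$.

For an interval $J$ with center $E$ we have $\chi_J(A)\le|J|\operatorname{Im}(A-E-i|J|/2)^{-1}$. The determinant is monotone on positive matrices, so

$$
\big\langle\mu_x(J)\mu_y(J)-|\chi_J(A)_{xy}|^2\big\rangle\le C|J|^2 .
$$

Since $\sum_y|\chi_J(A)_{xy}|^2=\mu_x(J)$, for any deterministic set $S$ of sites we obtain

$$
\Big\langle\mu_x(J)\sum_{y\in S}\mu_y(J)\Big\rangle\le C\big(|S||J|^2+|J|\big),
\qquad
\big\langle\mathcal N(J)[\mathcal N(J)-1]\big\rangle\le CL^2|J|^2.\tag{9}
$$

For the matrix $H$ we also have $\langle\mu_x(\mathcal E)\rangle\ge c$. Indeed, let $E_0$ be the center of $\mathcal E$. The variances in a row of $H$ are summable, so $\sum_y|H_{xy}-E_0\delta_{xy}|^2\le|\mathcal E|^2/8$ with probability at least $c$. On this event Chebyshev's inequality gives $\mu_x(\mathcal E)\ge1/2$.

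We need one more estimate, which involves two different energies. The idea of using the Jacobian of two levels with respect to two random parameters is taken from Klopp [13].

**Lemma 1.** *Let $X$ be Hermitian, let $v,v'$ be orthonormal, and let $(E_\alpha,u_\alpha)$ be the eigenpairs of $X(\xi)=X+\xi_1vv^\dagger+\xi_2v'v'^\dagger$. Put*

$$
\mathcal J_{\alpha\alpha'}=|v^\dagger u_\alpha|^2|v'^\dagger u_{\alpha'}|^2-|v'^\dagger u_\alpha|^2|v^\dagger u_{\alpha'}|^2 .
$$

*Let $\Omega\subset\mathbb R^2$ be the set where $X(\xi)$ has simple spectrum. For disjoint intervals $I,I'$,*

$$
\int_\Omega d^2\xi\sum_{E_\alpha\in I,\ E_{\alpha'}\in I'}|\mathcal J_{\alpha\alpha'}|\le4|I||I'|.
$$

*Proof.* By first-order perturbation theory, $\mathcal J_{\alpha\alpha'}$ is the Jacobian of $\xi\mapsto(E_\alpha,E_{\alpha'})$. By the area formula, the left side is the integral over $(e,e')\in I\times I'$ of the number of $\xi\in\Omega$ at which $e$ and $e'$ are eigenvalues with nonzero Jacobian.

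Each such $\xi$ is a nondegenerate common zero of $\det[X(\xi)-e]$ and $\det[X(\xi)-e']$. These polynomials have degree at most two. By Bézout's theorem there are at most four such zeros. ∎

## III. Eigenstates of a block and of a larger matrix

A *block* is a dyadic interval $B$ of sites, and $H_B$ is the restriction of $H$ to it. For $L=|B|$, the matrix $H_B$ has the law of the $L\times L$ ensemble of Eq. (1).

All variances inside $B$ are at least of order $L^{-2}$. We can therefore split off an invariant part:

$$
H_B=H_B^\circ+\sigma\Phi,\qquad\sigma=\frac{\min(1,b)}{2L}.\tag{10}
$$

Here $\Phi$ is a GOE or GUE matrix with off-diagonal variance $1$ and diagonal variance $2/\beta$. The matrix $H_B^\circ$ is independent of $\Phi$ and satisfies the hypotheses of Section II.

To have Eq. (10) for all blocks at once, we draw each $H_B^\circ$ from its conditional law given $H_B$, using fresh randomness for each block. For a given $B$, the matrices $H_B^\circ$ and $\Phi$ and the entries of $H$ outside $B\times B$ are then mutually independent.

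We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma 2.** *Let $X,W$ be Hermitian, $\eta=\operatorname{Im}z>0$ and $g=|X-z|^{-1/2}$. Then*

$$
\eta\,\big\|(X+W-z)^{-1}-(X-z)^{-1}\big\|_2\le6\|gWg\|_2 .
$$

*Proof.* Split $Y=gWg$ spectrally as $Y_1+Y_2$, with $\operatorname{rank}Y_1\le4\|Y\|_2^2$ and $\|Y_2\|\le1/2$. Put $W_k=g^{-1}Y_kg^{-1}$. The matrix $U=g(X-z)g$ is unitary.

Adding $W_2$ to $X$ changes the resolvent by $-g(U+Y_2)^{-1}Y_2U^{-1}g$, whose Hilbert–Schmidt norm is at most $2\|Y\|_2/\eta$. Adding $W_1$ next changes it by a matrix of rank at most $4\|Y\|_2^2$ and norm at most $2/\eta$. ∎

Now let $B\subset B'$ be blocks, with $L=|B|$, and let $A$ be either $H_B$ or $H_B^\circ$. Denote the eigenpairs of $A$ by $(a_i,v_i)$ and those of $H_{B'}$ by $(E_\alpha,u_\alpha)$. Put $R_{i\alpha}=v_i^\dagger u_\alpha$, so that $\sum_\alpha|R_{i\alpha}|^2=1$.

Let $F(\Delta)$ be the mean of the sum of $|R_{i\alpha}|^2$ over the pairs for which $|a_i-E_\alpha|\ge\Delta$ and at least one of the two energies lies in $\mathcal E$.

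**Lemma 3.** *For $4/L\le\Delta\le1$, uniformly in $B'$, we have $F(\Delta)\le C\Delta^{-1}\ln^3L$.*

*Proof.* Take $X=A\oplus H_{B'\setminus B}$, $W=H_{B'}-X$ and $z=E+i\eta$ with $\eta=\Delta/4$. Let $\Gamma=|X-z|^{-1}$. The matrix $W$ is independent of $X$, and $|\Gamma_{xy}|^2\le\Gamma_{xx}\Gamma_{yy}$. Hence

$$
\langle\|gWg\|_2^2\rangle\le2\sum_{x,y}\langle|W_{xy}|^2\rangle\,\langle\Gamma_{xx}\Gamma_{yy}\rangle.\tag{11}
$$

We use the elementary bound

$$
\frac1{|a-z|}\le1+\sum_{k\ge0:\ 2^k\eta\le2}\frac{2}{2^k\eta}\,\chi_{[E-2^k\eta,\,E+2^k\eta]}(a).
$$

Since $L\eta\ge1$, Eqs. (8) and (9) give $\langle\Gamma_{xx}\rangle\le C\ln L$ and $\langle(\sum_{x\in B}\Gamma_{xx})^2\rangle\le CL^2\ln^2L$.

For $x\in B$ and $y\notin B$, the factors $\Gamma_{xx}$ and $\Gamma_{yy}$ are independent, and the variances of these entries sum to at most $C\ln L$. They contribute at most $C\ln^3L$ to Eq. (11). The term $\sigma\Phi$, if present, contributes at most $C\ln^2L$. Lemma 2 now gives, for every $E$,

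$$
\Big\langle\sum_{i,\alpha}|R_{i\alpha}|^2\,\Big|\frac{\eta}{E_\alpha-z}-\frac{\eta}{a_i-z}\Big|^2\Big\rangle\le C\ln^3L .
$$

If $|a_i-E_\alpha|\ge4\eta$ and $E$ is within $\eta$ of one of the two energies, the last factor is at least $(1/\sqrt2-1/3)^2>1/9$. Integrating over $E$ in the $\eta$-neighborhood of $\mathcal E$ proves the lemma. ∎

We now fix the scales. Let $K$ be the power of two with $\ln^3T\le K<2\ln^3T$, and put

$$
L_j=2^jK^6,\qquad\delta_j=K^2/L_j,\qquad\Delta_j=K^5/L_j .
$$

Let $n$ be the largest integer with $2^n\le t|\mathcal E|$ and $L_n\le N$. Then $cT\le L_n\le TK^6$ and $n\le\log_2T$. For a block of size $L_j$ with $0\le j\le n$, Lemma 3 gives

$$
F(\delta_j)\le CL_j/K,\qquad F(\Delta_j)\le CL_j/K^4.\tag{12}
$$

Call a pair $(i,\alpha)$ *mismatched* if at least one of its energies lies in $\mathcal E$, and either $|a_i-E_\alpha|\ge\delta_j$ or the two energies do not share a cell of $\mathcal D_j$. A mismatched pair not counted by $F(\delta_j)$ has $a_i$ within $\delta_j$ of a cell endpoint. Thus Eqs. (8) and (12) imply

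$$
\Big\langle\sum_{\rm mismatched}|R_{i\alpha}|^2\Big\rangle\le CL_j/K+CL_j2^j\delta_j\le CL_j/K.\tag{13}
$$

For two random families of measures, define

$$
h_j(\mu,\mu')=\frac1N\Big\langle\sum_x\sum_{J\in\mathcal D_j}\Big(\sqrt{\mu_x(J)}-\sqrt{\mu'_x(J)}\Big)^2\Big\rangle .
$$

The *$\mu$-weight* of a random set of pairs $(x,J)$ is $N^{-1}\langle\sum\mu_x(J)\rangle$, with the sum taken over the set. If $a>4a'$ or $a'>4a$, then $a\le4(\sqrt a-\sqrt{a'})^2$. Consequently,

$$
\mu\text{-weight of }\{(x,J):J\in\mathcal D_j,\ \mu_x(J)>4\mu'_x(J)\text{ or }\mu'_x(J)>4\mu_x(J)\}\le4h_j(\mu,\mu').\tag{14}
$$

Let $\nu_x^j$ and $\mathring\nu_x^j$ be the spectral measures at $x$ of $H_B$ and $H_B^\circ$, where $B\ni x$ has size $L_j$.

**Lemma 4.** *For $0\le j\le n$, both $h_j(\mu,\nu^j)$ and $h_j(\mu,\mathring\nu^j)$ are at most $C/K$.*

*Proof.* Take $B'$ to be the whole chain, and let $e_x$ be the basis vectors. For any function $f$,

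$$
\sum_{x\in B}\|f(H)e_x-f(A)e_x\|^2=\sum_{i,\alpha}|R_{i\alpha}|^2|f(E_\alpha)-f(a_i)|^2.\tag{15}
$$

Take $f=\chi_J$ and sum over $J\in\mathcal D_j$. Only mismatched pairs contribute, each with a factor at most $2$. Since $\sqrt{\mu_x(J)}=\|\chi_J(H)e_x\|$, the triangle inequality and Eq. (13) prove the claim. ∎

## IV. Energy-resolved occupation probability

Consider the probability density $w(\tau)=2t\sin^2(\tau/2t)/(\pi\tau^2)$. It is at least $1/(7t)$ on $[0,t]$, and its Fourier transform is $(1-t|\omega|)_+$. For $I\in\mathcal D_n$ put

$$
Q(x,y,I)=\int w(\tau)\,\Big|\big[e^{-i\tau H}\chi_I(H)\big]_{yx}\Big|^2d\tau .
$$

Extend $Q$ to coarser cells by additivity, and write $Q(x,y)=Q(x,y,\mathcal E)$. Unitarity and the Cauchy–Schwarz inequality give, for every $J\in\mathcal D_j$ with $j\le n$,

$$
\sum_yQ(x,y,J)=\mu_x(J),\qquad\sum_xQ(x,y,J)=\mu_y(J),\qquad Q(x,y,J)\le\mu_x(J)\mu_y(J).\tag{16}
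$$

The cells of $\mathcal D_n$ have length at least $1/t$. The amplitudes of nonadjacent cells are therefore orthogonal in $L^2(w)$. Separating even and odd cells, we obtain

$$
p(x,y)\le14\,Q(x,y).\tag{17}
$$

So it suffices to estimate exceptional weights with $Q$ in place of $p$.

As a first application we bound the radius of the packet:

$$
\frac1N\Big\langle\sum_{|x-y|\ge L_n}Q(x,y)\Big\rangle\le\frac CK.\tag{18}
$$

There is nothing to prove if $L_n=N$. Otherwise $t\le C2^n$. Let $B\ni x$ be the block of size $L_n$, and take $A=H_B$. Every $y$ in Eq. (18) lies outside $B$, where $f(A)e_x$ vanishes.

Apply Eq. (15) to $f(E)=e^{-i\tau E}\chi_I(E)$, sum over $I\in\mathcal D_n$, and integrate against $w$. The factor multiplying $|R_{i\alpha}|^2$ is at most $2$ for mismatched pairs, and at most $2t\delta_n\le CK^{-4}$ for all others. Equation (13) then gives Eq. (18).

## V. Decorrelation of the local spectral measure

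We want to show that the fine structures of $\mu_x$ at two separated energies are not locked to each other. Lemma 1 does this provided the Jacobian does not cancel. We enforce that condition by deleting a small part of the spectral weight.

Fix $0\le j<\ell\le n$. Let $B\subset B'$ be the blocks of sizes $L_j$ and $L_\ell$ containing $x$. Use the notation of Section III with $A=H_B^\circ$. For $E_\alpha\in\mathcal E$ put

$$
\mathcal C_\alpha=\{i:|a_i-E_\alpha|<\delta_j\},\qquad
f_\alpha=\sum_{i:\ |a_i-E_\alpha|\ge\Delta_j}|R_{i\alpha}|^2 .
$$

Set $\mathcal G_\alpha=\emptyset$ if $|\mathcal C_\alpha|>K^3$, or if $E_\alpha$ is within $\Delta_j$ of an endpoint of a cell of $\mathcal D_{j+1}$. Otherwise set

$$
\mathcal G_\alpha=\{i\in\mathcal C_\alpha:\ |R_{i\alpha}|^2\ge2f_\alpha\}.
$$

The trimmed eigenvectors and the trimmed measure on $\mathcal E$ are

$$
\hat u_\alpha=\sum_{i\in\mathcal G_\alpha}R_{i\alpha}v_i,\qquad
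\hat\nu_x^{j\ell}(I)=\sum_{E_\alpha\in I}|\hat u_\alpha(x)|^2 .
$$

They depend only on $H_B^\circ$ and $H_{B'}$.

**Lemma 5.** *We have $h_\ell(\mu,\hat\nu^{j\ell})\le C/K$. If $I,I'\in\mathcal D_\ell$ lie in different halves of $J\in\mathcal D_j$, then*

$$
\big\langle\hat\nu^{j\ell}_x(I)\,\hat\nu^{j\ell}_x(I')\big\rangle_A\le CK^{18}\,4^{j-\ell}\,\mathring\nu^j_x(J)^2,\tag{19}
$$

*where $\langle\dots\rangle_A$ is the average at fixed $A$.*

*Proof.* We first bound the mean deleted mass $\langle\sum_{E_\alpha\in\mathcal E}\sum_{i\notin\mathcal G_\alpha}|R_{i\alpha}|^2\rangle$. There are four contributions.

1. The terms with $i\notin\mathcal C_\alpha$ give at most $F(\delta_j)$.
2. The levels $E_\alpha$ near cell endpoints give at most $CL_j2^j\Delta_j$, by Eq. (8) for $H_{B'}$.
3. Suppose $i\in\mathcal C_\alpha$ and $|\mathcal C_\alpha|>K^3$. Then $a_i$ is within $\delta_j$ of $\mathcal E$ and has at least $K^3$ other eigenvalues of $A$ within $2\delta_j$. Cover the relevant energies by $C/\delta_j$ overlapping intervals of length $4\delta_j$. By Eq. (9), the mean number of such close pairs is at most $CL_j^2\delta_j$. Since $\sum_\alpha|R_{i\alpha}|^2=1$, these terms give at most $CL_j^2\delta_j/K^3$.
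4. Each remaining term is smaller than $2f_\alpha$, and there are at most $K^3$ of them for each $\alpha$. They give at most $2K^3F(\Delta_j)$.

Each contribution is at most $CL_j/K$. The deleted mass equals $\sum_{E_\alpha\in\mathcal E}\sum_{x\in B}|u_\alpha(x)-\hat u_\alpha(x)|^2$, so $h_\ell(\nu^\ell,\hat\nu^{j\ell})\le C/K$. Lemma 4 and the triangle inequality for $\sqrt{h_\ell}$ prove the first claim.

For the second claim, let $E_\alpha\in I$, $E_{\alpha'}\in I'$, $i\in\mathcal G_\alpha$ and $i'\in\mathcal G_{\alpha'}$. The endpoint condition gives $|E_\alpha-E_{\alpha'}|\ge2\Delta_j$, and also $a_i,a_{i'}\in J$ and $i\ne i'$. Moreover $|a_{i'}-E_\alpha|\ge\Delta_j$, so

$$
|R_{i'\alpha}|^2\le f_\alpha\le\tfrac12|R_{i\alpha}|^2 .
$$

In the same way $|R_{i\alpha'}|^2\le\frac12|R_{i'\alpha'}|^2$. Hence $|R_{i\alpha}|^2|R_{i'\alpha'}|^2\le\frac43\mathcal J^{ii'}_{\alpha\alpha'}$, where $\mathcal J^{ii'}$ is the Jacobian of Lemma 1 for the vectors $v_i,v_{i'}$. The Cauchy–Schwarz inequality, with $|\mathcal G_\alpha|\le K^3$, now yields

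$$
\hat\nu^{j\ell}_x(I)\,\hat\nu^{j\ell}_x(I')\le\frac43K^6\sum_{\substack{i\ne i'\\ a_i,a_{i'}\in J}}|v_i(x)|^2|v_{i'}(x)|^2\sum_{E_\alpha\in I,\ E_{\alpha'}\in I'}|\mathcal J^{ii'}_{\alpha\alpha'}| .
$$

Fix $A$, $i$ and $i'$. By the invariance of $\Phi$, the variables $\xi_1=\sigma v_i^\dagger\Phi v_i$ and $\xi_2=\sigma v_{i'}^\dagger\Phi v_{i'}$ are independent Gaussians with joint density at most $CL_j^2$. They are independent of $H_{B'}-\xi_1v_iv_i^\dagger-\xi_2v_{i'}v_{i'}^\dagger$.

The spectrum of $H_{B'}$ is almost surely simple. By Lemma 1, the innermost sum therefore has conditional mean at most

$$
CL_j^2|I||I'|\le CK^{12}4^{j-\ell}.
$$

Summing over $i$ and $i'$ gives Eq. (19). ∎

## VI. Occupation probability in a given sample

We prove the upper bound in a form that serves both theorems. Let $\mathcal F$ be any sample-dependent family of pairs $(x,J)$, with $J\in\mathcal D_j$ and $j\le n$. Let $\gamma$ be the $\mu$-weight of its complement, summed over $0\le j\le n$. Define $M_{\mathcal F}$ as in Eq. (3), using only cells with $(x,J),(y,J)\in\mathcal F$. An empty maximum is zero.

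**Proposition 6.** *Outside a set of weight $C(\gamma+1/\ln T)$, we have $r\le L_n$ and $p(x,y)\le28K^{50}M_{\mathcal F}(x,y)$.*

*Proof.* By Eq. (18) we may restrict all sums to $|x-y|<L_n$. For such a pair, let $\ell$ be the largest positive integer with $L_\ell\le|x-y|$, or $\ell=0$ if there is none. Then

$$
2^\ell\le r\le2^{\ell+1}K^6.\tag{20}
$$

For $I\in\mathcal D_\ell$, let $J_j\in\mathcal D_j$ be the cell containing it. Call $I$ *good for $x$* if $(x,J_j)\in\mathcal F$ for all $j\le\ell$, and

$$
\mu_x(I)\le4\hat\nu_x^{j\ell}(I),\qquad\mathring\nu^j_x(J_j)\le4\mu_x(J_j)\qquad\text{for all }j<\ell.\tag{21}
$$

Let $\tilde Q(x,y)$ be the sum of $Q(x,y,I)$ over the cells that are good for both $x$ and $y$.

By the marginals in Eq. (16), failures of membership in $\mathcal F$ cost at most $2\gamma$ in total. By Eq. (14) and Lemmas 4 and 5, failures of Eq. (21) cost at most $C/K$ for each $(j,\ell)$. Thus

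$$
\frac1N\Big\langle\sum_{x,y}(Q-\tilde Q)\Big\rangle\le2\gamma+\frac{Cn^2}{K}.\tag{22}
$$

We next estimate $\tilde Q^2/M_{\mathcal F}$, with the convention $0/0=0$. We expand the square and sort the pairs of cells by their smallest common cell. This is the usual second-moment scheme for intersections of random fractals (see, e.g., Ref. [14]).

For a good cell, Eqs. (16) and (20) give $Q(x,y,I)\le2K^6M_{\mathcal F}$. The diagonal terms therefore contribute at most $2K^6\tilde Q$.

Suppose that two good cells $I,I'$ lie in different halves of $J\in\mathcal D_j$. By Eqs. (16) and (21),

$$
\frac{Q(x,y,I)\,Q(x,y,I')}{M_{\mathcal F}}\le C\,r\,2^{-j}\;
\frac{\hat\nu^{j\ell}_x(I)\hat\nu^{j\ell}_x(I')}{\mathring\nu^j_x(J)}\;
\frac{\hat\nu^{j\ell}_y(I)\hat\nu^{j\ell}_y(I')}{\mathring\nu^j_y(J)} .
$$

We now drop the goodness conditions. In this case $\ell\ge1$, so $x$ and $y$ lie in different blocks of size $L_\ell$, and the last two factors are independent. By Eqs. (19) and (8), each has mean at most $CK^{18}2^j4^{-\ell}$.

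There are at most $4^\ell2^{-j}$ triples $(J,I,I')$. The mean contribution of each $j$ is thus at most

$$
C\,r\,2^{-j}\cdot4^\ell2^{-j}\cdot\big(K^{18}2^j4^{-\ell}\big)^2=CK^{36}\,r\,4^{-\ell}\le\frac{CK^{48}}r .
$$

The sums over $j$ and over $y$ each cost a factor $C\ln T$. Therefore

$$
\frac1N\Big\langle\sum_{x,y}\frac{\tilde Q^2}{M_{\mathcal F}}\Big\rangle\le CK^{49}.
$$

By Markov's inequality, the pairs with $\tilde Q>K^{50}M_{\mathcal F}$ have $\tilde Q$-weight at most $C/K$. The pairs with $Q>2\tilde Q$ have $Q$-weight at most twice the right side of Eq. (22). Together with Eq. (17), this proves the proposition. ∎

*Proof of Theorem 1.* Let $\mathcal F$ contain all pairs, so that $\gamma=0$ and $M_{\mathcal F}\le M$. Proposition 6 gives the bound on $r$ and the upper bound in Eq. (4).

For the lower bound, replace the maximum in Eq. (3) by a sum. On the shell $2^m\le r<2^{m+1}$, Eq. (9) gives

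$$
\Big\langle\sum_yM(x,y)\Big\rangle\le C\sum_{j\le m}2^{j-m}\,2^j\big(2^m4^{-j}+2^{-j}\big)\le C(m+1).
$$

Hence $\langle\sum_{y:\,r\le L_n}M(x,y)\rangle\le C\ln^2T$. The pairs with $r\le L_n$ and $p<M/K$ thus have weight at most $C\ln^2T/K\le C/\ln T$. ∎

## VII. Dimension of the wave packet

Fix $0<\epsilon\le1/2$. For $J\in\mathcal D_j$ with $j\le n$, call $(x,J)$ *regular* if

$$
\tfrac14L_j^{-\overline d-\epsilon}\le\mu_x(J)\le8K^7L_j^{-\underline d+\epsilon}.\tag{23}
$$

**Lemma 7.** *For the family $\mathcal F$ of regular pairs, $\gamma\to0$ as $T\to\infty$.*

*Proof.* By Eq. (5), there are $q>1$ and $0<q'<1$ with

$$
\mathcal I_q(L)\le CL^{-(q-1)(\underline d-\epsilon/2)},\qquad
\mathcal I_{q'}(L)\le CL^{(1-q')(\overline d+\epsilon/2)} .
$$

Take $L=L_j$. Call an atom $|u_\alpha(x)|^2$ of $\nu^j_x$ in $\mathcal E$ exceptional if its size lies outside $[L^{-\overline d-\epsilon},L^{-\underline d+\epsilon}]$. By Markov's inequality, the exceptional atoms have total $\nu^j$-weight at most $CL^{-c}$.

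If $\nu_x^j(J)<L^{-\overline d-\epsilon}$, then all atoms in $J$ are exceptional. If $\nu^j_x(J)>2K^7L^{-\underline d+\epsilon}$, then either exceptional atoms carry at least half of this mass, or $J$ contains more than $K^7$ eigenvalues of the block. By Eq. (9), the last possibility has $\nu^j$-weight at most

$$
C L^{-1}\,2^j\,(L2^{-j})^2K^{-7}=C/K .
$$

Equation (14) and Lemma 4 transfer these bounds from $\nu^j$ to $\mu$, with the factors of $4$ included in Eq. (23). Summing over $j$ gives $\gamma\le C(n/K+K^{-6c})\to0$. ∎

*Proof of Theorem 2.* For the family of regular pairs, Eq. (23) gives

$$
M_{\mathcal F}\le\frac{64K^{20}}r\max_{1\le2^j\le r}2^{j(1-2\underline d+2\epsilon)}\le64K^{20}\,r^{-\min(1,\,2\underline d-2\epsilon)} .
$$

Proposition 6 and Lemma 7 prove the upper bound in Eq. (6).

For the lower bound we use Eq. (16). Outside a set of $Q$-weight $2\gamma$, there is a cell $I\in\mathcal D_n$ such that all cells containing it are regular for both $x$ and $y$. Use its levels $j=0$ and $j=\ell$ in Eq. (3), with $\ell$ as in Eq. (20). This gives

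$$
M\ge cK^{-24}\max\big(r^{-1},\,r^{-2\overline d-2\epsilon}\big).
$$

Theorem 1 now yields the lower bound in Eq. (6).

It remains to bound $r$ from below. Let $0<\kappa<\underline d/\overline d$ and $k=\lceil\kappa\log_2T\rceil$, so that $k\le n$. If $I\in\mathcal D_n$ and the cell $J\in\mathcal D_k$ containing it are both regular for $y$, then

$$
\mu_y(I)\le\theta\,\mu_y(J),\qquad\theta=32K^7L_n^{-\underline d+\epsilon}L_k^{\overline d+\epsilon}.
$$

By Eqs. (16) and (9), the $Q$-weight of the pairs with $r\le2^k$ is at most

$$
\gamma+\frac\theta N\sum_x\sum_{J\in\mathcal D_k}\Big\langle\mu_x(J)\sum_{|y-x|<2^k}\mu_y(J)\Big\rangle\le\gamma+C\theta .
$$

Choose $\epsilon$ so small that $\kappa(\overline d+\epsilon)<\underline d-\epsilon$. Then $\theta\to0$. ∎

*Proof of the Corollary.* For the first statement take $S_x=\{y:p(x,y)\ge T^{-\min(1,2\overline d)-\epsilon}\}$. Its size is bounded as required because $\sum_yp(x,y)\le1$. It contains the typical $y$ by Theorems 1 and 2.

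For the second statement, Theorem 2 gives $p\le T^{-(\underline d/\overline d)\min(1,2\underline d)+\epsilon/2}$ for typical pairs. The weight of the pairs with $y\in S_x$ is therefore at most $T^{-\epsilon/2}+o(1)$. ∎

## VIII. Comparison with classical random walks on fractals

In the Wegner–Grossmann model, the smallest clusters at hierarchical distance $R$ from the origin are equivalent by symmetry. Their number is of order $R^{d_h}$, and each receives the same share of the probability at that distance. Read as a statement about a single sample, the correspondence $d_h\to d_2$ would therefore predict $p\approx r^{-d_2}$ at typical positions.

This prediction fails whenever $0<d_2<1$. In that case $r$ grows as a power of $T$, and Theorem 2 gives $p\le r^{-\min(1,2d_2)+o(1)}$. If $d_2>1/2$, or more generally if $\underline d>1/2$, then

$$
\frac{(\ln T)^{-C_0}}r\le p(x,y)\le\frac{(\ln T)^{C_0}}r
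$$

for typical pairs. The packet then fills space up to logarithms, even if the eigenfunctions are fractal. There is no conflict with Ref. [3], whose correspondence concerns the ensemble average.

The position of the threshold depends on the eigenfunction exponents, for which we can only quote the nonrigorous expansions of Ref. [1].

- For $b\ll1$ they give $d_1\simeq2d_2\ll1$. Equation (7) then predicts $D\simeq4d_2$.
- For $b\gg1$ they give $1-d_1=O(1/b)$. Equation (7) then predicts $D=1$ exactly.

Granting these values and a smooth increase of $d_1$ with $b$, the critical line contains a dynamical transition. The function $D(b)$ has a kink where $d_1(b)=1/2$.

## IX. Conclusion

For the orthogonal and unitary ensembles of Eq. (1), at every fixed $b$ and in a fixed energy window, we have proved the following.

**(i)** At typical positions, the time-averaged density in a single sample equals the overlap $M(x,y)$ of two local spectral measures, up to logarithms.

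**(ii)** The dimension of the packet lies between $\min(1,2\underline d)$ and $\min(1,2\overline d)$. It is $\min(1,2d_1)$ when the information dimension $d_1$ is well defined.

**(iii)** If $0<d_2<1$, this dimension is strictly larger than the value $d_2$ suggested by the classical analogy.

We have not proved that $d_1$ exists, nor determined its dependence on $b$. We have also not shown that an instantaneous packet is as spread out as its time average.

At a short-range Anderson transition in $d$ dimensions, the same counting suggests $D=\min(d,2d_1)$. This remains a conjecture, since our proof uses both the invariant component in Eq. (10) and the logarithmic boundary of a one-dimensional block.
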